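\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Emc}{\mathcal{E}}
\newcommand{\Gmc}{\mathcal{G}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Nmc}{\mathcal{N}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\Rbf}{\mathbf{R}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}

\title{On the Rate Region of Acyclic Multi-source Networks:\\
A Short Proof of the Entropic Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
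\maketitle

\begin{abstract}
A short, self-contained proof is given of the expression for the network coding
rate region in terms of entropic vectors, which is due to Yan, Yeung, and Zhang
and was extended to hyperedge networks by Li, Weber, and Walsh. The hyperedge
statement is proved in full: for every finite acyclic network with independent
uniform messages and arbitrary demands, under vanishing error probability.
Neither the strongly typical sequences nor the convexification lemma of the
earlier proofs is used. Instead, the values of each edge variable are numbered
from most to least likely, the given local functions are evaluated modulo the
edge alphabet sizes, and each demanded message is decoded separately by maximum
likelihood. The error probability is bounded with Markov's inequality, and
achievability is obtained from the weak law of large numbers.
\end{abstract}

\section{Introduction}

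Index coding, distributed storage, and the delivery of several data streams over
shared links all lead to the same question: which source rates can a network
support with given edge capacities? For acyclic networks with independent
sources, Yan, Yeung, and Zhang \cite{YYZ} answered it in terms of the region of
entropic vectors $\Gamma_N^*$; a textbook account is \cite[Ch.~21]{YeungBook}.
Li, Weber, and Walsh \cite[Thm.~1]{LWW} carried the answer over to networks in
which an edge can be heard by several nodes. Their computation of rate regions
for small networks and their hierarchy of networks both start from this theorem,
and it is the result we reprove here.

The work lies in achievability. A point of the claimed region comes from a
\emph{limit} of \emph{conic combinations} of entropic vectors. The random
variables behind these vectors need not have uniform sources, their edge
alphabets can be far larger than their entropies suggest, and they need not
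allow the sinks to decode, because the decoding constraints hold only in the
limit. In \cite{YYZ}, a convexification lemma first reduces the combinations to
scaled entropic vectors, and a random code is then built from strongly typical
sequences. The proof in \cite[App.~A]{LWW} refers to \cite{YYZ} for that lemma,
for the code, and for its error analysis. Chan and Grant \cite{ChanGrant} replace
typical sequences by quasi-uniform random variables and obtain zero-error codes,
but their achievability theorem for unrestricted codes assumes colocated sources.

Our proof rests on keeping the given joint distribution \emph{exactly}. If each
source draws its codewords from its own marginal, with no restriction to a
typical set, then the transmitted codewords and the edge values computed from
them have the given law. There is then no approximation to follow through the
network. An edge only has to fit its value into its alphabet, and numbering the
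values by probability takes care of this. A sink faces an ordinary point-to-point
decoding problem for each message it wants. Both tasks are governed by
log-probabilities, which add over independent copies whether or not the copies
have the same law, so conic combinations need no separate treatment.

The individual tools are classical, and what we offer is their arrangement into
a short proof of this theorem. Random source codebooks are already used in
\cite{YYZ}, and our converse is the usual argument from Fano's inequality. The
bound on the rank of a value by its inverse probability is familiar from source
coding \cite{Wyner}. The decoding estimate is a standard relaxation of the random
coding union bound \cite{PPV}, in the tradition of \cite{Shannon}. That separate
decoding of each message loses nothing when arbitrarily large input variables are
allowed is the idea behind Ahlswede's limiting expression for the interference
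channel \cite{Ahlswede}. The closest relative of our Lemma~\ref{lem:code} is the
one-shot theorem of Liu and Li \cite{LiuLi}, who derive bounds of the same shape
for noisy acyclic networks from the Poisson matching lemma. No result of these
papers is assumed below. Beyond elementary analysis and the basic properties of
entropy, we use only the inequalities of Fano and Markov and the weak law of
large numbers.

We recall the model and state the theorem in \S\ref{sec:model}, prove it in
\S\ref{sec:proof}, and review in \S\ref{sec:conclusion} which steps of the
earlier argument have been removed.

\section{Background: Network Model, Codes, and Rate Region}\label{sec:model}

We use the model of \cite{LWW}. A network $\Asf$ is a finite directed acyclic
hypergraph whose nodes are divided into sources $\Smc$, intermediate nodes
$\Gmc$, and sinks $\Tmc$. Every edge has one tail and a set of heads. Nothing
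enters a source and nothing leaves a sink. A source $s$ has a single outgoing
edge, which carries its message unchanged and which we also call $s$. The
remaining edges form the set $\Emc_U$. Put $\Nmc=\Smc\cup\Emc_U$ and $N=|\Nmc|$.

The edges entering and leaving a node $v$ are $\In(v),\Out(v)\subseteq\Nmc$. For
$e\in\Emc_U$, we write $\In(e)$ for the set of edges entering the tail of $e$.
By acyclicity we can, and do, order $\Emc_U$ so that $\In(e)$ consists of sources
and earlier edges. Sink $t$ wants the sources in $\beta(t)\subseteq\Smc$, and
$\Dmc=\{(s,t)\mid t\in\Tmc,\ s\in\beta(t)\}$ is the set of \emph{demands}.
Logarithms are to base $2$.

\begin{definition}
Let $m_s$, $s\in\Smc$, and $\eta_e$, $e\in\Emc_U$, be positive integers. In a
\emph{code} with these sizes, the sources emit independent messages, uniform on
$\{1,\ldots,m_s\}$. Each edge $e\in\Emc_U$ carries a symbol in
$\{0,\ldots,\eta_e-1\}$ that is a function of the symbols on $\In(e)$. Each sink
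$t$ estimates the messages in $\beta(t)$ by a function of the symbols on
$\In(t)$. The \emph{error probability} is the maximum over sinks of the
probability of a wrong estimate.
\end{definition}

\begin{definition}
Let $\Rbf=[\boldsymbol{\omega},\boldsymbol{r}]$ consist of non-negative source
rates $\boldsymbol{\omega}=[\omega_s\mid s\in\Smc]$ and edge capacities
$\boldsymbol{r}=[R_e\mid e\in\Emc_U]$. An $(n,\Rbf)$ code is a code with
$m_s=\lceil2^{n\omega_s}\rceil$ and $\eta_e=\lceil2^{nR_e}\rceil$. We call $\Rbf$
\emph{achievable} if there are $(n,\Rbf)$ codes whose error probability tends to
$0$ as $n\to\infty$. The \emph{rate region} $\Rmc_c(\Asf)$ is the closure of the
set of achievable vectors.
\end{definition}

A tuple $\Xbf=[X_i\mid i\in\Nmc]$ of discrete random variables with finite
entropies has an entropy vector $\hbf$, with coordinates $h_\Amc=H(X_\Amc)$ for
non-empty $\Amc\subseteq\Nmc$. The set of all such vectors is $\Gamma_N^*$. Write
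$h_\emptyset=0$ and $h_{\Amc|\Bmc}=h_{\Amc\cup\Bmc}-h_\Bmc$. In the space of pairs
$[\hbf,\boldsymbol{r}]$, with coordinates that are not mentioned left free, the
network defines the sets
\begin{align*}
\Lmc_1&=\textstyle\{h_\Smc=\sum_{s\in\Smc}h_s\}, &
\Lmc_3&=\{h_{\Out(g)|\In(g)}=0\ \ \forall g\in\Gmc\},\\
\Lmc_{4'}&=\{h_e\le R_e\ \ \forall e\in\Emc_U\}, &
\Lmc_5&=\{h_{\beta(t)|\In(t)}=0\ \ \forall t\in\Tmc\}.
\end{align*}
Let $\Lmc_{13}=\Lmc_1\cap\Lmc_3$ and $\Lmc_{4'5}=\Lmc_{4'}\cap\Lmc_5$.

\begin{theorem}[{\cite[Thm.~1]{LWW}, extending \cite{YYZ}}]\label{thm:main}
For every network $\Asf$ as above,
\begin{equation}\label{eq:main}
\Rmc_c(\Asf)=\mathrm{Proj}_{\boldsymbol{r},\boldsymbol{\omega}}
\Bigl(\overline{\mathrm{con}(\Gamma_N^*\cap\Lmc_{13})}\cap\Lmc_{4'5}\Bigr),
\end{equation}
where $\mathrm{con}$ denotes the conic hull, and the projection retains
$\boldsymbol{r}$ and the coordinates $\omega_s=h_s$, $s\in\Smc$.
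\end{theorem}

It is convenient to restate this in terms of random variables. Call $\Xbf$
\emph{admissible} if the $X_s$, $s\in\Smc$, are mutually independent and each
$X_e$, $e\in\Emc_U$, is almost surely a function of $X_{\In(e)}$. These two
conditions are exactly what $\Lmc_1$ and $\Lmc_3$ say about the entropy vector of
$\Xbf$. Let $\Cmc$ be the closed conic hull of the entropy vectors of admissible
tuples. Then \eqref{eq:main} asserts that $\Rbf\in\Rmc_c(\Asf)$ if and only if
some $\hbf\in\Cmc$ satisfies
\begin{equation}\label{eq:witness}
h_s=\omega_s\quad(s\in\Smc),\qquad
h_e\le R_e\quad(e\in\Emc_U),\qquad
h_{\beta(t)|\In(t)}=0\quad(t\in\Tmc).
\end{equation}
We now prove the two directions of this equivalence.

\section{Complete Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Converse}

Let $\Rbf\in\Rmc_c(\Asf)$, and choose achievable vectors $\Rbf^k\to\Rbf$. For
each $k\geq 1$ take an $(n_k,\Rbf^k)$ code with $n_k\ge k$ and error probability
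at most $1/k$. Its messages and edge symbols form an admissible tuple, so their
entropy vector divided by $n_k$ is a point $\hbf^k\in\Cmc$. We have
\[
|h^k_s-\omega^k_s|\le\frac1k,\qquad
h^k_e\le R^k_e+\frac1k,\qquad
0\le h^k_{\beta(t)|\In(t)}\le\frac1k\Bigl(1+\sum_{s\in\beta(t)}h^k_s\Bigr).
\]
The first two bounds hold because $x\le\log\lceil2^x\rceil\le x+1$ for $x\ge0$.
The third is Fano's inequality: if $W$ has $m$ possible values and can be
estimated from $Z$ with error probability $p$, then $H(W|Z)\le1+p\log m$. Since
$0\le h^k_\Amc\le\sum_{i\in\Amc}h^k_i$, the sequence $\hbf^k$ is bounded. It
therefore has a limit point, which lies in $\Cmc$ and satisfies
\eqref{eq:witness}. \hfill$\blacksquare$

\subsection{Achievability}

We first turn an arbitrary admissible tuple $\Xbf$ into a code. Let $p_\Amc$ be
the probability mass function of $X_\Amc$, and define the random variables
\[
\imath_\Amc=-\log p_\Amc(X_\Amc),\qquad
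\imath_{s;t}=\imath_s+\imath_{\In(t)}-\imath_{\{s\}\cup\In(t)}
\quad\text{for }(s,t)\in\Dmc,
\]
with $\imath_\emptyset=0$. Note that $\mathbb{E}[\imath_\Amc]=H(X_\Amc)$.

\begin{lemma}\label{lem:code}
For every admissible $\Xbf$ and all positive integers $m_s,\eta_e$, there is a
code with these sizes whose error probability is at most
$\mathbb{E}[\min\{1,\Delta\}]$, where
\begin{equation}\label{eq:Delta}
\Delta=\sum_{e\in\Emc_U}\frac{2^{\imath_e}}{\eta_e}
+\sum_{(s,t)\in\Dmc}\frac{m_s-1}{2^{\imath_{s;t}}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Discard values of probability zero, and rename the values of each $X_e$,
$e\in\Emc_U$, as $0,1,2,\ldots$ in order of non-increasing probability. Then
$(u+1)p_e(u)\le1$ for every value $u$, so
\begin{equation}\label{eq:rank}
X_e<2^{\imath_e}.
\end{equation}
Write $X_e=f_e(X_{\In(e)})$, with $f_e=0$ at all arguments of probability zero.
For a demand $(s,t)$, define the score
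\[
\ell_{st}(y,z)=\frac{\mathbb{P}[X_{\In(t)}=z\mid X_s=y]}{\mathbb{P}[X_{\In(t)}=z]},
\]
taken to be $0$ when the denominator vanishes. Directly from this definition,
\begin{equation}\label{eq:score}
\ell_{st}(X_s,X_{\In(t)})=2^{\imath_{s;t}},\qquad
\sum_y p_s(y)\,\ell_{st}(y,z)\le1\quad\text{for every }z.
\end{equation}

\emph{The code.} Draw codewords $c_s(w)\sim p_s$ for $s\in\Smc$ and
$1\le w\le m_s$, all independently. Any node that receives a message $w$ directly
from source $s$ reads that input as $c_s(w)$. Edge $e$ applies $f_e$ to its inputs
and sends the result modulo $\eta_e$. Sink $t$, with inputs $z$, estimates each
message $s\in\beta(t)$ by the least $w$ that maximizes $\ell_{st}(c_s(w),z)$.

\emph{Its error probability.} Fix the messages $[w_s\mid s\in\Smc]$. Set
$X_s=c_s(w_s)$, and then set $X_e=f_e(X_{\In(e)})$ along the order of the edges.
By admissibility, this tuple has exactly the law of $\Xbf$, so we keep the same
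name for it. It is independent of the unused codewords $c_s(w)$, $w\ne w_s$.

Condition on a value of $\Xbf$ for which $\Delta<1$. By \eqref{eq:Delta} and
\eqref{eq:rank}, $X_e<\eta_e$ for all $e\in\Emc_U$. By induction along the edges,
reduction modulo $\eta_e$ changes nothing, edge $e$ carries $X_e$, and sink $t$
reads $X_{\In(t)}$. Hence the demand $(s,t)$ can fail only if one of the $m_s-1$
unused codewords of $s$ scores at least $2^{\imath_{s;t}}$. By \eqref{eq:score}
and Markov's inequality, each does so with conditional probability at most
$2^{-\imath_{s;t}}$. The union bound shows that some sink errs with conditional
probability at most $\Delta$.

For the other values of $\Xbf$ we use the bound $1$. Averaging over $\Xbf$ and
then over the messages, some sink errs with probability at most
$\mathbb{E}[\min\{1,\Delta\}]$. At least one choice of the codewords does as well
as this average.
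\end{IEEEproof}

With the lemma in hand, suppose that $\hbf\in\Cmc$ and $\Rbf$ satisfy
\eqref{eq:witness}. Every vector in $\Cmc$ is non-negative and monotone under
inclusion, because entropy vectors are. Thus $\Rbf\ge0$, and
$h_{\beta(t)|\In(t)}=0$ gives $h_{\{s\}\cup\In(t)}=h_{\In(t)}$ for every demand
$(s,t)$.

Fix $\epsilon>0$. By the definition of $\Cmc$, there is a finite sum
$\tilde{\hbf}=\sum_j\alpha_j\hbf^j$ that differs from $\hbf$ by less than
$\epsilon$ in every coordinate, where $\alpha_j\ge0$ and $\hbf^j$ is the entropy
vector of an admissible tuple $\Xbf^j$. Consequently, for all $e\in\Emc_U$ and
$(s,t)\in\Dmc$,
\begin{equation}\label{eq:slack}
\tilde h_e<R_e+\epsilon,\qquad
\tilde h_s+\tilde h_{\In(t)}-\tilde h_{\{s\}\cup\In(t)}>\omega_s-3\epsilon .
\end{equation}

Take $\lfloor n\alpha_j\rfloor$ copies of each $\Xbf^j$, all independent, and let
$X^{(n)}_i$ be the list of their $i$th entries. The tuple $\Xbf^{(n)}$ is
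admissible, and its $\imath_\Amc$ is the sum of those of the copies. For each $j$
these summands are i.i.d.\ and non-negative, with finite mean $h^j_\Amc$. The
weak law of large numbers therefore gives, for every $\Amc\subseteq\Nmc$,
\begin{equation}\label{eq:lln}
\imath_\Amc/n\to\tilde h_\Amc\quad\text{in probability as }n\to\infty.
\end{equation}

Define $\Rbf'$ by $R'_e=R_e+\epsilon$ and
$\omega'_s=\max\{0,\omega_s-3\epsilon\}$, and apply Lemma~\ref{lem:code} to
$\Xbf^{(n)}$ with the sizes of an $(n,\Rbf')$ code. In \eqref{eq:Delta}, the term
of an edge $e$ is at most $2^{\imath_e-n(R_e+\epsilon)}$. The term of a demand
$(s,t)$ is $0$ if $\omega'_s=0$, and is otherwise at most
$2^{n(\omega_s-3\epsilon)-\imath_{s;t}}$. By \eqref{eq:slack} and \eqref{eq:lln},
each of these finitely many terms tends to $0$ in probability. Hence
$\mathbb{E}[\min\{1,\Delta\}]\to0$, and $\Rbf'$ is achievable. Since
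$\Rbf'\to\Rbf$ as $\epsilon\to0$, we conclude that $\Rbf\in\Rmc_c(\Asf)$. This
completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{remark}
The converse produces tuples with finite alphabets, while achievability accepts
countable alphabets with finite entropies. Theorem~\ref{thm:main} therefore holds
under either convention for $\Gamma_N^*$, with no truncation argument.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

This paper proved the entropic expression for the rate region of a finite acyclic
hyperedge network with independent sources, without appeal to an earlier coding
theorem. Table~\ref{tab:compare} lists the steps for which \cite[App.~A]{LWW}
relies on \cite{YYZ}, together with what takes their place.

\begin{table}[h]
\caption{Steps of the earlier proof and their replacements}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
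\begin{tabular}{|p{.46\textwidth}|p{.46\textwidth}|}
\hline
In \cite{YYZ,LWW} & Here\\ \hline
A Fano bound that is monotone in two parameters, and a doubly indexed nested
family of compact sets & A limit point of one bounded sequence\\ \hline
A lemma reducing the closed hull to limits of scaled entropic vectors &
Not needed: take $\lfloor n\alpha_j\rfloor$ copies of each tuple\\ \hline
A network code built from strongly typical sequences &
Unrestricted codewords, and the given functions $f_e$ modulo $\eta_e$\\ \hline
The typicality analysis of that code &
The rank bound \eqref{eq:rank} and Markov's inequality\\ \hline
\end{tabular}
\end{table}

The characterization remains implicit. Our argument does not decide whether the
closure in \eqref{eq:main} can be omitted, as asked in \cite{LWW}, or whether
$\overline{\mathrm{con}(\Gamma_N^*\cap\Lmc_{13})}$ can be replaced by
$\bar\Gamma_N^*\cap\Lmc_{13}$, as conjectured in \cite{ChanGrant}. It does isolate
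the use that achievability makes of $\Lmc_{13}$: separately drawn codewords,
passed through the local functions, must reproduce the law of $\Xbf$. An attack
on the second question along these lines would have to replace that step.

\end{document}
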